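# A SHARP CONDITION FOR THE RATE $O(1/N)$ IN FIXED POINT PROBLEMS OF ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a self-mapping of a closed convex set in a Hilbert space. Suppose that $T$ has a fixed point and that $T^n$ is $h_n$-Lipschitz, where $h_n$ decreases to $1$. We ask how small $\|x-Tx\|$ can be made with $N$ evaluations of $T$, when $T^n$ counts as $n$ evaluations. For nonexpansive mappings in infinite dimensions, the best worst-case order is $1/N$. We prove that this order remains attainable if and only if $h_n-1=O(\log\log n/\log n)$, and that $N^{-1+o(1)}$ is always attainable. For uniformly $(1+\varepsilon)$-Lipschitzian mappings with small $\varepsilon$, the optimal order is $N^{-1+\Theta(\varepsilon/\log(1/\varepsilon))}$. The upper bounds come from a deterministic averaging scheme, and the lower bounds hold for randomized methods as well.

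*Mathematics Subject Classification:* 47H09, 47H10, 47J25, 65Y20.

*Keywords:* Asymptotically nonexpansive mapping, uniformly Lipschitzian mapping, fixed point residual, oracle complexity, Lipschitz extension.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $T:C\to C$, we write $F(T)$ for the fixed point set and call $\|x-Tx\|$ the *residual* of $x$. We consider mappings such that
$$\|T^nx-T^ny\|\le h_n\|x-y\|,\qquad x,y\in C,\ n\ge1, \tag{1.1}$$
where $h=\{h_n\}$ is a nonincreasing sequence in $[1,\infty)$. Following Goebel and Kirk, $T$ is *asymptotically nonexpansive* if $h_n\to1$ [5], and *uniformly Lipschitzian* if $h$ is constant [6].

Zhao [16] studied the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nGT_{r_n}x_n. \tag{1.2}$$
Here $f$ is a contraction, $T_r$ is the resolvent of an equilibrium problem, and $G$ is a nonexpansive mapping whose fixed points give the solutions of a general system of variational inequalities. Theorem 2.1 of [16] gives strong convergence to a common solution. Its hypotheses include $(h_n-1)/\alpha_n\to0$ and
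$$\lim_{n\to\infty}\ \sup_{x\in K}\|T^{n+1}x-T^nx\|=0\quad\text{for every bounded }K\subset C. \tag{1.3}$$

The scheme (1.2) compensates for the expansion of $T$ by spending $n$ evaluations of $T$ on its $n$th step. This raises the following question. *For which sequences $h$ does the fixed point problem really need more evaluations than in the nonexpansive case?*

An *$N$-query method* is given $C$ and a point $x_0\in C$. It evaluates $T$ at no more than $N$ points, each chosen from the earlier answers, and returns a point $\hat x\in C$. Other operations are not counted. A *randomized* method may also use a random seed, and its rules are assumed measurable. Let $\mathcal T(h)$ be the class of mappings $T:\ell^2\to\ell^2$ that satisfy (1.1) and have a fixed point in the closed unit ball. With $x_0=0$, put
$$E_N(h)=\inf\ \sup_{T\in\mathcal T(h)}\|\hat x-T\hat x\|,$$
where the infimum is over deterministic $N$-query methods.

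For nonexpansive mappings, Sabach and Shtern [11] obtained the residual $O(1/N)$ for an iteration of Halpern type. Lieder [9] found the tight bound in Hilbert spaces, and Park and Ryu [10] proved a matching lower bound for deterministic methods. Bravo, Cominetti and Lee [4] recently optimized Halpern's iteration in terms of the Lipschitz constant of $T$ itself. For asymptotically nonexpansive mappings, Schu [13] studied a Mann iteration with the powers $T^n$, and Kohlenbach and Leuştean [7] gave quantitative bounds for it. Both works assume $\sum(h_n-1)<\infty$. We are not aware of an earlier determination of the sequences $h$ that allow the order $1/N$.

In this paper we bound $E_N(h)$ from both sides in terms of the increasing function
$$\varphi(\varepsilon)=\frac{\varepsilon}{\log(1/\varepsilon)}\quad(0<\varepsilon<1),\qquad\varphi(0)=0.$$
For $h_n\downarrow1$, the bounds give
$$E_N(h)=O(1/N)\iff h_n-1=O\Big(\frac{\log\log n}{\log n}\Big). \tag{1.4}$$

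Means of orbits go back to Baillon [2]. Shrinking an orbit by passing repeatedly to a centre or a mean is the method of Goebel and Kirk [6] and Wiśnicki [14]. Our scheme applies this idea to families of orbit segments, arranged so that the displacement of their mean telescopes. A stage can then shrink the family by a factor of order $\sqrt\varepsilon$, while the speed of its mean grows essentially by $1+\varepsilon$. For the lower bound, we transfer a hard nonexpansive problem to a Lipschitz retract of a Hilbert space that contains a copy of $\ell^2$ whose large distances are snowflaked.

The proofs use the following lemmas. For a finite family $Y$ of points of $C$, let $\overline Y$ be its mean, and let $v(Y)$ be the mean of $\|y-\overline Y\|^2$ over $y\in Y$. The family $T^jY$ is obtained by applying $T^j$ to each member. The first lemma is standard in nonlinear ergodic theory.

**Lemma 1.1.** *If $U:C\to C$ is $k$-Lipschitz, then*
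$$\|U\overline Y-\overline{UY}\|^2\le k^2v(Y)-v(UY).$$
*In particular, $v(UY)\le k^2v(Y)$.*

*Proof.* The mean of $\|U\overline Y-Uy\|^2$ equals $\|U\overline Y-\overline{UY}\|^2+v(UY)$ and is at most $k^2v(Y)$. □

**Lemma 1.2** ([12]). *Let $D$ be a real symmetric kernel on a set $Z$ that vanishes on the diagonal. Suppose that $\sum c_ic_jD(z_i,z_j)\le0$ for all finite systems with $\sum c_i=0$. Then there are a Hilbert space $X$ and a mapping $J:Z\to X$ with $\|Jz-Jz'\|^2=D(z,z')$.*

**Lemma 1.3** ([1]). *The warped product of two complete CAT(0) spaces, with a positive continuous convex warping function on the base, is a complete CAT(0) space.*

**Lemma 1.4** ([8]). *A Lipschitz mapping from a subset of a Hilbert space into a complete CAT(0) space extends to the whole Hilbert space with the same Lipschitz constant.*

**Lemma 1.5** ([3]). *For some $L\ge1$, there is an $L$-Lipschitz retraction $\sigma$ of the closed unit ball of $\ell^2$ onto its unit sphere.*

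The last lemma is a form of the known lower bound for nonexpansive mappings. It combines a shift, as in [10], with the random frames of Woodworth and Srebro [15].

**Lemma 1.6.** *Let $d=N+2$ and $r=1-1/d$. For every randomized $N$-query method on $\ell^2$, there is an $r$-Lipschitz mapping $S:\ell^2\to\ell^2$ whose fixed point has norm at most $d$, such that the output satisfies $\|S^2\hat x-S\hat x\|\ge1/3$ with probability at least $9/10$.*

*Proof.* Let $P$ be the metric projection onto the ball of radius $d$ about $0$. Put $\delta=1/(30d)$ and $\theta(t)=\operatorname{sgn}(t)\max\{|t|-\delta,0\}$. Let $e_1,\dots,e_d$ be a uniformly random orthonormal system in a fixed subspace of large finite dimension $d'$. Define
$$S_jx=\sqrt d\,e_1+r\sum_{i<j}\theta(\langle Px,e_i\rangle)e_{i+1},\qquad S=S_d.$$
Then $S$ is $r$-Lipschitz and $\|Sx\|^2\le d+r^2d^2\le d^2$. This bounds its fixed point.

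Consider the auxiliary run in which the $j$th query $x^j$ is answered by $S_jx^j$, and denote its output by $x^{N+1}$. The point $x^j$ depends only on the seed and on $e_1,\dots,e_{j-1}$. Hence
$$\mathbb E\langle Px^j,e_i\rangle^2\le \frac{d^2}{d'-d}\qquad(i\ge j).$$
For large $d'$, Chebyshev's inequality shows that, with probability at least $9/10$, we have $|\langle Px^j,e_i\rangle|\le\delta$ for all $j\le N+1$ and $i\ge j$.

On this event $Sx^j=S_jx^j$ for all $j\le N+1$, so the auxiliary run is the true run. Moreover, $z=Sx^{N+1}$ is orthogonal to $e_d$, and $Pz=z$. For $u=\sum_{i\le d}r^{d-i}e_i$ we obtain
$$\langle Sz-z,u\rangle=\sqrt d\,r^{d-1}+\sum_{i<d}r^{d-i}\big(\theta(\langle z,e_i\rangle)-\langle z,e_i\rangle\big)\ge\frac{\sqrt d}{e}-\frac1{30}\ge\frac{\sqrt d}{3}.$$
Since $\|u\|\le\sqrt d$, it follows that $\|Sz-z\|\ge1/3$. By Fubini's theorem, some fixed system $e_1,\dots,e_d$ has the required property. □

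## 2. Main Results

We first describe the scheme. Let $0\le\varepsilon\le2^{-8}$ and let $N$ be large. Let $m_0=2^\mu$ be the largest power of $2$ not exceeding $2^{-16}N$; we assume $\mu\ge2^8$. Put
$$n=\lceil N/(\log N)^5\rceil,\qquad \varepsilon'=\max\{\varepsilon,1/\mu\},$$
and let $\nu\ge1$ be the largest integer with $2^{2\nu+6}\varepsilon'\le1$. Set $M_0=1$, and for $t\ge1$ set
$$q_t=\min\{2^t,2^\nu,m_{t-1}\},\quad m_t=\frac{m_{t-1}}{q_t},\quad M_t=t^2,\quad B_t=3n+(M_t+1)m_t.$$
Let $\tau$ be the first index with $m_\tau=1$.

Start with $Y^0=(x_0,Tx_0,\dots,T^{m_0-1}x_0)$. At stage $t=1,\dots,\tau$, write $z_i=\overline{T^iY^{t-1}}$ and $v_i=v(T^iY^{t-1})$, and form
$$\begin{cases}
\iota\in\operatorname{argmin}\{v_i-v_{i+B_t}:\ i=n+jB_t,\ 0\le j<8q_t^2\},\\[2pt]
y_j=T^{\,n+(M_t-j)m_t}z_{\iota+n+jm_t},\qquad 0\le j<M_t,\\[2pt]
Y^t=(T^ly_j:\ 0\le j<M_t,\ 0\le l<m_t).
\end{cases} \tag{2.1}$$
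Thus $Y^t$ consists of $M_t$ orbit segments of length $m_t$. The output $\hat x$ is a member of $T^nY^\tau$ with the smallest residual.

**Theorem 2.1.** *There are absolute constants $K$ and $N_0$ with the following property. Let $N\ge N_0$ and $0\le\varepsilon\le2^{-8}$. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ satisfy*

(i) *$F(T)\neq\emptyset$,*

(ii) *$T^j$ is $(1+\varepsilon)$-Lipschitz for every $j\ge N/(\log N)^5$.*

*Then (2.1) uses at most $N$ evaluations of $T$, and for every $p\in F(T)$,*
$$\|\hat x-T\hat x\|\le KN^{-1+10\varphi(\varepsilon)}\|x_0-p\|,\qquad \|\hat x-p\|\le9N^{20\varphi(\varepsilon)}\|x_0-p\|. \tag{2.2}$$

*Proof.* Put $k=1+\varepsilon'$ and $R=\|x_0-p\|$. Then $T^j$ is $k$-Lipschitz for $j\ge n$. Define
$$V_0=\frac{2kR}{m_0},\qquad V_t=k\Big(1+\frac2{M_t}\Big)V_{t-1}.$$
We claim that, for $0\le t\le\tau$ and all $i\ge n$,
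$$v(T^iY^t)\le(2m_tV_t)^2,\qquad \big\|\overline{T^{i+1}Y^t}-\overline{T^iY^t}\big\|\le V_t. \tag{2.3}$$

For $t=0$, the members of $T^iY^0$ lie within $kR$ of $p$, and the difference of the means is $(T^{i+m_0}x_0-T^ix_0)/m_0$. So (2.3) holds.

Assume (2.3) for $t-1$. Write $q,m,M,B$ for $q_t,m_t,M_t,B_t$, and put $V=V_{t-1}$ and $a=2qmV$. For $i\ge n$ we have $v_i\le a^2$ and $\|z_{i+1}-z_i\|\le V$. The $8q^2$ differences in the first line of (2.1) telescope to a sum of at most $a^2$. Therefore
$$v_\iota-v_{\iota+B}\le \frac{a^2}{8q^2}.$$

Let $i,i'\in[\iota+n,\iota+B-n]$ with $i'-i\ge n$. Lemma 1.1 gives $v_i\le k^2v_\iota$ and $v_{i'}\ge k^{-2}v_{\iota+B}$. Also $k^4-k^{-2}\le7\varepsilon'\le7/(64q^2)$. Using Lemma 1.1 again, we get
$$\|T^{i'-i}z_i-z_{i'}\|^2\le k^2v_i-v_{i'}\le(k^4-k^{-2})v_\iota+k^{-2}(v_\iota-v_{\iota+B})\le\frac{a^2}{4q^2}=(mV)^2. \tag{2.4}$$

Put $i_j=\iota+n+jm$ and $i^*=\iota+2n+Mm$, so that $y_j=T^{i^*-i_j}z_{i_j}$. Define $y_M$ by the same formula. Since $i^*+m=\iota+B-n$, inequality (2.4) yields
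$$\|T^ly_j-z_{i^*+l}\|\le mV,\qquad0\le j\le M,\ 0\le l<m. \tag{2.5}$$
Hence every member of $Y^t$ lies within $2mV$ of $z_{i^*}$. For $i\ge n$ it follows that
$$v(T^iY^t)\le k^2v(Y^t)\le(2kmV)^2\le(2mV_t)^2.$$

For the second inequality in (2.3), we telescope along each segment and then regroup:
$$\begin{aligned}
Mm\big(\overline{T^{i+1}Y^t}-\overline{T^iY^t}\big)&=\sum_{j<M}(T^{i+m}y_j-T^iy_j)\\
&=T^{i+m}y_0-T^{i+m}y_M+\sum_{j<M}(T^{i+m}y_{j+1}-T^iy_j).
\end{aligned}$$
By (2.5), the first difference in the last line has norm at most $2kmV$. The points $T^{i+m}y_{j+1}$ and $T^iy_j$ are the images of $z_{i_{j+1}}$ and $z_{i_j}$ under the same power $T^{i+i^*-i_j}$. Their distance is therefore at most $kmV$. Dividing by $Mm$ gives the bound $k(1+2/M)V=V_t$. This proves (2.3).

Next, we estimate the output. Since $m_\tau=1$, Minkowski's inequality and (2.3) show that the root mean square of the residuals over $T^nY^\tau$ is at most
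$$v(T^nY^\tau)^{1/2}+V_\tau+v(T^{n+1}Y^\tau)^{1/2}\le5V_\tau.$$
Moreover, $\prod_t(1+2/t^2)<27$.

If the initial points of the segments of $Y^{t-1}$ lie within $\rho$ of $p$, then the $z_i$ with $i\ge n$ lie within $k\rho$ of $p$, and the $y_j$ lie within $k^2\rho$. Consequently
$$\|\hat x-T\hat x\|\le\frac{270\,k^{\tau+1}R}{m_0},\qquad\|\hat x-p\|\le k^{2\tau+1}R. \tag{2.6}$$

Clearly $\tau\le\mu$. Every stage $t\ge\nu$, except possibly the last, has $q_t=2^\nu$, so also $\tau\le\nu+\mu/\nu$. If $\varepsilon'=1/\mu$, then $k^{\tau+1}\le(1+1/\mu)^{\mu+1}\le3$. Otherwise $\varepsilon'=\varepsilon$, and the choice of $\nu$ gives $\varepsilon(\nu+1)\le1$ and $\log_2(1/\varepsilon)<2\nu+8\le10\nu$. In that case
$$k^{\tau+1}\le\exp\Big(1+\frac{\varepsilon\mu}{\nu}\Big)\le3N^{10\varphi(\varepsilon)}.$$
Since $m_0\ge2^{-17}N$, (2.2) follows from (2.6) in both cases.

Finally, we count the evaluations. Stage $t$ follows $M_{t-1}$ old orbits and computes the initial points of $M_t$ new segments. It needs at most
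$$M_{t-1}(n+8q_t^2B_t+m_{t-1})+M_t(n+M_tm_t)\le26t^2q_t^2n+18t^4q_t^2m_t$$
evaluations. For $2\le t\le\tau$ we have $q_t\le2q_{t-1}$, whence
$$q_t^2m_t=q_tm_{t-1}\le2m_{t-2}\le2^{3-t}m_0.$$
The bound $q_t^2m_t\le2^{3-t}m_0$ also holds for $t=1$. Further, $q_t^2\le\mu/64$ and $\sum_t t^42^{-t}=150$. Selecting $\hat x$ needs $\tau^2(n+1)$ more evaluations. The total is at most
$$21600\,m_0+\mu^4n\le N/3+o(N),$$
which is at most $N$ for $N\ge N_0$. □

The next theorem shows that the loss in the exponent has the correct order, even under (1.3).

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $0\le\varepsilon\le2^{-8}$. For every randomized $N$-query method on $\ell^2$, there is a mapping $T:\ell^2\to\ell^2$ such that*

(i) *$T^j$ is $(1+\varepsilon)$-Lipschitz for all $j\ge1$, and nonexpansive for all $j\ge N$,*

(ii) *$T$ satisfies (1.3) and has a fixed point in the closed unit ball,*

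(iii) *with probability at least $9/10$, the output satisfies*
$$\|\hat x-T\hat x\|\ge\tfrac1{16}N^{-1+c\varphi(\varepsilon)}.$$

*Proof.* For $\varepsilon=0$, rescale Lemma 1.6 by the factor $d\le3N$. Assume now that $\varepsilon>0$. With $L$ from Lemma 1.5, put
$$\eta=\frac\varepsilon6,\qquad\gamma=\frac{\log(1+\eta)}{\log(L/\eta^3)},\qquad\beta=\frac1{1+\gamma}.$$
Then $0<\gamma\le\eta<1/100$ and
$$(L/\eta^3)^\gamma=1+\eta,\qquad1-\beta=\beta\gamma\ge c\varphi(\varepsilon) \tag{2.7}$$
for an absolute constant $c>0$.

*Step 1. An embedding of a half-space.* Let $Z=\ell^2\times[1,\infty)$. For $z=(x,t)$ and $z'=(x',t')$, put
$$s=\|x-x'\|^2,\qquad u=\tfrac12\big(t^{2/\beta}+t'^{\,2/\beta}\big),$$
$$D(z,z')=\frac1\beta\Big[(s+u)^\beta-\frac{t^2+t'^2}2\Big]+\eta(t-t')^2.$$
For $\lambda>0$, the kernel $e^{-\lambda(s+u)}$ is positive definite, since it is a Gaussian kernel multiplied by a kernel of the form $g(t)g(t')$. Also
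$$(s+u)^\beta=c_\beta\int_0^\infty(1-e^{-\lambda(s+u)})\lambda^{-1-\beta}\,d\lambda,\qquad c_\beta>0.$$
So $D$ satisfies the hypotheses of Lemma 1.2. Let $J:Z\to X$ be the resulting mapping. We may assume that $J(0,1)=0$ and, since $J$ is continuous, that $X$ is separable.

By concavity,
$$s(s+u)^{\beta-1}\le\frac{(s+u)^\beta-u^\beta}{\beta}\le su^{\beta-1},\qquad u^\beta\ge\frac{t^2+t'^2}2.$$
Hence
$$\|Jz-Jz'\|^2\ge \Lambda^2+\eta(t-t')^2,\qquad\text{where }\Lambda=\sqrt{s(s+u)^{\beta-1}}. \tag{2.8}$$
In particular, $J$ is injective.

As $t'\to t$, we have $u^{\beta-1}\to t^{-2\gamma}$, and Taylor's formula gives
$$u^\beta-\frac{t^2+t'^2}2=\Big(\frac\gamma2+o(1)\Big)(t-t')^2.$$
Since $\gamma/(2\beta)\le\eta$, it follows that
$$\|Jz-Jz'\|^2\le(1+o(1))\big[t^{-2\gamma}\|x-x'\|^2+2\eta(t-t')^2\big]\quad\text{as }z'\to z. \tag{2.9}$$

*Step 2. A left inverse of $J$.* Give $Z$ the length metric $\varrho$ with line element
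$$t^{-2\gamma}\|dx\|^2+\eta^4dt^2.$$
This is a warped product over a half-line, with the convex warping function $t^{-\gamma}$. By Lemma 1.3, $(Z,\varrho)$ is a complete CAT(0) space.

Given $z,z'$, let $t^*=\max\{t,t'\}+\Lambda$. Then
$$(s+u)^\beta=\Lambda^2+u(s+u)^{\beta-1}\le\Lambda^2+u^\beta\le(t^*)^2,$$
and so $(t^*)^{-2\gamma}s\le s(s+u)^{-\beta\gamma}=\Lambda^2$. Join $z$ to $z'$ by rising to the height $t^*$, moving horizontally, and descending. This path and (2.8) give
$$\varrho(z,z')\le\Lambda+\eta^2(2\Lambda+|t-t'|)\le(1+2\eta^2+\eta^{3/2})\|Jz-Jz'\|\le(1+\eta)\|Jz-Jz'\|.$$
By Lemma 1.4, $J^{-1}$ extends to a $(1+\eta)$-Lipschitz mapping
$$X\to(Z,\varrho),\qquad y\mapsto(\pi(y),a(y)).$$

Along a path of length $l$ in $Z$, the height changes by at most $l/\eta^2$. Hence the nonnegative function $b(y)=\eta^2(a(y)-1)$ is $(1+\eta)$-Lipschitz. For the same reason, short paths stay near their initial height, so
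$$\|\pi(y')-\pi(y)\|\le(1+\eta+o(1))\,a(y)^\gamma\|y'-y\|\quad\text{as }y'\to y. \tag{2.10}$$

*Step 3. Pushing a second variable away from the origin.* Put $\kappa=(1-\eta/L)/(1-\eta)$, so that $1\le\kappa\le1+2\eta$. For $w\in\ell^2$, let $\omega(w,0)=w$, and for $b>0$ let
$$\omega(w,b)=\begin{cases}w,&\|w\|\ge b,\\[2pt] \big(b-\kappa(b-\|w\|)\big)\,w/\|w\|,&\eta b\le\|w\|\le b,\\[2pt] (\eta b/L)\,\sigma\big(w/(\eta b)\big),&\|w\|\le\eta b.\end{cases}$$
The formulas agree on the common boundaries, and
$$\|\omega(w,b)\|\ge\eta b/L. \tag{2.11}$$

For fixed $b$, the first and third formulas are $1$-Lipschitz in $w$. The second stretches the radial direction by $\kappa$ and tangential directions by at most $1$.

For fixed $w$, the mapping is continuous in $b\ge0$. Its local Lipschitz constants in $b$ on the three regions are at most $0$, $\kappa-1$ and $\eta/L+\|w\|/b$, and each of these is at most $2\eta$. Splitting segments at the boundaries, we obtain
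$$\|\omega(w,b)-\omega(w',b')\|\le(1+2\eta)\|w-w'\|+2\eta|b-b'|. \tag{2.12}$$

*Step 4. The mapping and its iterates.* Let $H=X\oplus\ell^2$, which we identify isometrically with $\ell^2$. Define $\Phi:\ell^2\times\ell^2\to H$ and $\Psi:H\to\ell^2\times\ell^2$ by
$$\Phi(x,w)=\big(J(x,1+\|w\|),\,w\big),\qquad\Psi(y,w)=\big(\pi(y),\,\omega(w,b(y))\big).$$
If $y=J(x,1+\|w\|)$, then $\pi(y)=x$ and $b(y)=\eta^2\|w\|\le\|w\|$. Thus $\Psi\Phi$ is the identity.

Let $d$ and $r$ be as in Lemma 1.6. For any $r$-Lipschitz $S:\ell^2\to\ell^2$, put $\widetilde S(x,w)=(Sx,-rw)$ and $U=\Phi\widetilde S\Psi$. Then $U^j=\Phi\widetilde S^j\Psi$ for $j\ge1$.

Fix $\xi=(y,w)$, and write $\omega=\omega(w,b(y))$ and $t=1+r^j\|\omega\|$. Then
$$U^j\xi=\big(J(S^j\pi(y),t),\,(-r)^j\omega\big).$$
By (2.11),
$$t\ge r^j\Big(1+\frac{\eta^3}L(a(y)-1)\Big)\ge r^j\,\frac{\eta^3}L\,a(y).$$
So (2.7) gives
$$t^{-\gamma}a(y)^\gamma\le(1+\eta)r^{-j\gamma}. \tag{2.13}$$

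Let $\xi'=(y',w')\to\xi$, and write $\omega'=\omega(w',b(y'))$. From (2.9), (2.10) and (2.13),
$$\begin{aligned}
\|U^j\xi'-U^j\xi\|^2&\le(1+o(1))\,r^{2j}\big[t^{-2\gamma}\|\pi(y')-\pi(y)\|^2+(1+2\eta)\|\omega'-\omega\|^2\big]\\
&\le(1+o(1))\,r^{2j(1-\gamma)}\big[(1+\eta)^4\|y'-y\|^2+(1+2\eta)\|\omega'-\omega\|^2\big].
\end{aligned}$$
By (2.12),
$$\|\omega'-\omega\|\le(1+2\eta)\|w'-w\|+2\eta(1+\eta)\|y'-y\|.$$
The square root of the last bracket is therefore at most
$$\big[(1+2\eta)^{3/2}+2\eta(1+\eta)(1+2\eta)^{1/2}\big]\|\xi'-\xi\|\le(1+6\eta)\|\xi'-\xi\|.$$
This bound on the difference quotients holds at every $\xi\in H$. Applying it along segments and using $\gamma\le1/2$, we conclude that
$$\|U^j\xi'-U^j\xi\|\le(1+\varepsilon)\,r^{j/2}\|\xi'-\xi\|,\qquad\xi,\xi'\in H. \tag{2.14}$$
For $j\ge N$ we have $r^{j/2}\le e^{-N/(2N+4)}\le e^{-1/6}$. Hence $U$ satisfies (i). Taking $\xi'=U\xi$ in (2.14) shows that $U$ satisfies (1.3).

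*Step 5. The residual.* Put $R=4N^\beta$ and $T\xi=R^{-1}U(R\xi)$. Properties (i) and (1.3) pass to $T$.

The mappings $\Phi$ and $\Psi$ do not depend on $S$, so one evaluation of $T$ can be simulated with one evaluation of $S$. If the given method returns $\hat x$, write $\xi=(y,w)=R\hat x$ and $x=\pi(y)$. Then $x$ is the output of an $N$-query method for $S$. Choose $S$ for this method by Lemma 1.6.

Let $p$ be the fixed point of $S$. Then $\Phi(p,0)$ is a fixed point of $U$, and
$$\|\Phi(p,0)\|^2=\frac{(\|p\|^2+1)^\beta-1}\beta\le\frac{d^{2\beta}}\beta\le R^2.$$
This proves (ii).

With probability at least $9/10$, we have $\|S^2x-Sx\|\ge1/3$. Assume that this event occurs. With $w_1=-r\omega(w,b(y))$, we have
$$U\xi=\Phi(Sx,w_1),\qquad U^2\xi=\Phi(S^2x,-rw_1).$$
If $\|w_1\|\ge1$, the second components give $\|U^2\xi-U\xi\|\ge1$. Otherwise both heights are at most $2$, and (2.8) applies with $s\ge1/9$ and $u\le2^{2/\beta}\le5$. Since $s(s+u)^{\beta-1}$ increases in $s$ and decreases in $u$,
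$$\|U^2\xi-U\xi\|^2\ge\tfrac19\,6^{\beta-1}\ge\tfrac1{10}.$$
In both cases (2.14) yields $\|U\xi-\xi\|\ge1/4$. Therefore $\|\hat x-T\hat x\|\ge N^{-\beta}/16$, and (iii) follows from (2.7). □

We now deduce three corollaries. The first answers the question of Section 1.

**Corollary 2.1.** *Let $h_n\downarrow1$, and put $n(N)=\lceil N/(\log N)^5\rceil$. For all sufficiently large $N$,*
$$\tfrac1{16}N^{-1+c\varphi(h_N-1)}\le E_N(h)\le KN^{-1+10\varphi(h_{n(N)}-1)}. \tag{2.15}$$
*In particular, $E_N(h)=N^{-1+o(1)}$, and the equivalence (1.4) holds. These conclusions remain true if $\mathcal T(h)$ is restricted to mappings satisfying (1.3).*

*Proof.* For the upper bound, apply Theorem 2.1 with $\varepsilon=h_{n(N)}-1$. For the lower bound, apply Theorem 2.2 with $\varepsilon=h_N-1$. Since $h$ is nonincreasing, the resulting mapping belongs to $\mathcal T(h)$. It also satisfies (1.3).

Suppose that $h_n-1=O(\log\log n/\log n)$. Then $\varphi(h_n-1)=O(1/\log n)$. Since $\log n(N)\sim\log N$, (2.15) gives $E_N(h)=O(1/N)$.

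Conversely, suppose that $E_N(h)=O(1/N)$. Then (2.15) gives $\varphi(h_N-1)=O(1/\log N)$. For each large $N$, either $h_N-1\le1/\log N$, or
$$h_N-1=\varphi(h_N-1)\log\frac1{h_N-1}\le\varphi(h_N-1)\log\log N.$$
This proves (1.4). □

For example, if $h_n-1\sim(\log n)^{-a}$ with $0<a<1$, then $\log(NE_N(h))$ has the exact order $(\log N)^{1-a}/\log\log N$.

**Corollary 2.2.** *Let $h_n=1+\varepsilon$ for all $n$, where $0<\varepsilon\le2^{-8}$. Then, for $N\ge N_0$,*
$$\tfrac1{16}N^{-1+c\varepsilon/\log(1/\varepsilon)}\le E_N(h)\le KN^{-1+10\varepsilon/\log(1/\varepsilon)}.$$

*Proof.* Apply Theorems 2.1 and 2.2 with this $\varepsilon$. □

The last corollary uses (2.1) to improve the iterates of (1.2) without changing their limit.

**Corollary 2.3.** *Let $T:C\to C$ satisfy (1.1) with $h_n-1=O(\log\log n/\log n)$. Suppose that the sequence (1.2) converges strongly to $x^*\in F(T)$, as in [16, Theorem 2.1]. For large $N$, let $\hat x_N$ be the output of (2.1) with $\varepsilon=h_{n(N)}-1$ and initial point $x_{\lfloor\sqrt N\rfloor}$. Then $\hat x_N$ requires at most $2N$ evaluations of $T$ in total, and*
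$$\hat x_N\to x^*,\qquad\|\hat x_N-T\hat x_N\|=o(1/N).$$

*Proof.* Computing $x_{\lfloor\sqrt N\rfloor}$ takes at most $N/2$ evaluations of $T$. As in Corollary 2.1, the numbers $N^{\varphi(h_{n(N)}-1)}$ are bounded. Both conclusions follow from (2.2) with $p=x^*$. □

**Remark.** Corollary 2.3 concerns one fixed mapping. It does not conflict with Theorem 2.2, whose mapping depends on $N$ and on the method. It gives no rate for the residuals of $G$ or $T_r$. We have not determined the best constant multiplying $\varphi$ in the exponent.

## References

[1] S.B. Alexander and R.L. Bishop, *Warped products of Hadamard spaces*, Manuscripta Math. **96** (1998), 487–505.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A **280** (1975), 1511–1514.

[3] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

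[4] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[5] K. Goebel and W.A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

[6] K. Goebel and W.A. Kirk, *A fixed point theorem for transformations whose iterates have uniform Lipschitz constant*, Studia Math. **47** (1973), 135–140.

[7] U. Kohlenbach and L. Leuştean, *Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces*, J. Eur. Math. Soc. **12** (2010), 71–92.

[8] U. Lang and V. Schroeder, *Kirszbraun's theorem and metric spaces of bounded curvature*, Geom. Funct. Anal. **7** (1997), 535–560.

[9] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[10] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of the 39th International Conference on Machine Learning, PMLR **162** (2022).

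[11] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[12] I.J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. **44** (1938), 522–536.

[13] J. Schu, *Weak and strong convergence to fixed points of asymptotically nonexpansive mappings*, Bull. Austral. Math. Soc. **43** (1991), 153–159.

[14] A. Wiśnicki, *Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces*, Topol. Methods Nonlinear Anal. **43** (2014), 89–96.

[15] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29** (2016).

[16] J. Zhao, *Strong convergence theorems for equilibrium problems, fixed point problems of asymptotically nonexpansive mappings and a general system of variational inequalities*, Nonlinear Funct. Anal. Appl. **16** (2011), 447–464.
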